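# Optimality and Lower Bounds for Schematic Sequent-Type Calculi for Nonmonotonic Paraconsistent Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geibinger and Tompits gave sequent-type calculi for minimal entailment in finite-valued logics, covering Priest's minimally inconsistent logic of paradox and two four-valued relations of Arieli and Avron. We determine how far these calculi can be improved by *schematic* rules, whose side conditions may concern atoms but not formulas. Over the three- and four-valued base logics, adding a cut rule gives an exponential speed-up, and the resulting calculus polynomially simulates every finite system of sound schematic rules. Every such system needs $2^n/n^{O(1)}$ lines to prove certain polynomial-size sequents in $n$ atoms. No complexity-theoretic assumption is used. Finally, the worst-case number of anti-sequents needed by the original calculi for an entailment in $n\ge3$ atoms is exactly $\binom{n}{\lfloor n/2\rfloor}$. This number does not drop if cut, the preferential rules, and a many-valued form of Olivetti's axiom are added.

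## 1 Introduction

A paraconsistent logic tolerates contradictory premisses, but usually at the price of classical inferences such as the disjunctive syllogism. Priest [14] and Arieli and Avron [1] recover such inferences by considering only those three- or four-valued models whose inconsistency is minimal. The resulting relations are nonmonotonic. A proof must now also show that certain models may be disregarded because less inconsistent ones exist.

Geibinger and Tompits [7] axiomatised these relations, and minimal entailment over any finite-valued logic, by the method of Bonatti and Olivetti [5]. Their calculus $\mathsf{ME}$ certifies the existence of less inconsistent models by *anti-sequents*, which are derived in a rejection calculus. It has just three nonmonotonic rules and no cut, so one may expect better rules to shorten its proofs considerably.

In this paper, we determine what can be gained from schematic rules. Such a rule may have variables for formulas, theories, atoms, and sets of atoms. It may mix all three kinds of sequents of $\mathsf{ME}$ and impose any side condition on its atoms and sets of atoms. We only require that it be sound over the full language of the base logic. For the three- and four-valued logics of [7], we show the following.

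1. One additional rule, cut, shortens proofs exponentially (Theorem 4.4). After that, no finite system of schematic rules gives more than a polynomial gain on any sequent of $\mathsf{ME}$ (Theorem 3.2).
2. Every finite system of schematic rules needs $2^n/n^{O(1)}$ nonmonotonic steps for certain polynomial-size sequents in $n$ atoms, even if all monotonic reasoning is free (Theorem 4.2). The original calculus needs fewer than $2^{n+1}$.
3. For $n\geq 3$ atoms, the worst-case number of anti-sequents in $\mathsf{ME}$ is exactly $\binom{n}{\lfloor n/2\rfloor}$. Cut, the preferential rules of Kraus, Lehmann, and Magidor [10], and an analogue of Olivetti's axiom [13] do not save a single one (Theorems 4.1 and 4.3).

The simulation holds, more generally, for every finite-valued logic with classical connectives and definition by cases. Its source is that a sound schematic inference can supply only polynomially many less inconsistent models. Example 4.1 shows that the restriction to schematic rules cannot be dropped from it.

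The closest earlier work is due to Beyersdorff and Chew [2, 3] and concerns two-valued minimal entailment. They prove exponential lower bounds for the calculus of Bonatti and Olivetti and for two tableau systems, and they show that Olivetti's calculus $\mathsf{MLK}$ [13] is exponentially stronger. Our examples with paired atoms follow theirs in spirit. Their bounds concern individual calculi without nonmonotonic cut, whereas ours hold for all schematic calculi at once.

The model for our simulation is the equivalence of classical Frege systems, due to Cook and Reckhow [6]. It was extended to admissible rules by Mints and Kojevnikov [12] for intuitionistic logic and by Jeřábek [9] for modal logics. Hrubeš [8] proved exponential lower bounds for Frege systems in such logics, by interpolation. Our arguments are of a different kind.

Section 2 recalls the logics and calculi. Section 3 treats schematic calculi over a general base logic, Section 4 derives the three- and four-valued bounds, and Section 5 concludes.

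## 2 Preliminaries

**Finite-Valued Logics.** A logic $\mathcal L$ has a finite set $\mathcal V$ of truth values, a set of *designated* values, and finitely many truth-functional connectives. The value $\mathbf t$ is designated and the value $\mathbf f$ is not. An *interpretation* $x$ maps the infinite set $\mathcal P$ of atoms to $\mathcal V$, and $x(\varphi)$ is the value of the formula $\varphi$. It *satisfies* $\varphi$ if this value is designated. Theories are finite sets of formulas.

We fix a nonempty set $\mathcal I\subseteq\mathcal V\setminus\{\mathbf t,\mathbf f\}$ of values to be minimised, and put
$$\mathrm{inc}(x)=\{p\mid x(p)\in\mathcal I\},\qquad y<_\Theta x\ \text{ iff }\ \mathrm{inc}(y)\cap\Theta\subsetneq\mathrm{inc}(x)\cap\Theta .$$
As in [7], $\mathcal L$ has unary connectives $\mathbf I$ and $\mathbf C$. The value of $\mathbf I\varphi$ is $\mathbf t$ if the value of $\varphi$ lies in $\mathcal I$, and $\mathbf f$ otherwise. For $\mathbf C\varphi$, the two outcomes are exchanged. Both connectives are applied to sets elementwise.

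**Definition 2.1.** $\mathcal L$ is *expressive* if the following can be defined without auxiliary atoms:

- formulas $p\land q$ and ${\sim}p$, containing each argument only once, which behave as classical conjunction and negation with respect to satisfaction;
- for each $v\in\mathcal V$, a formula $\mathrm{if}_v(p,q,r)$ which has the value of $q$ if $p$ has value $v$, and the value of $r$ otherwise.

In an expressive logic, $\mathrm{is}_v(p):=\mathrm{if}_v(p,{\sim}(p\land{\sim}p),p\land{\sim}p)$ is satisfied iff $p$ has value $v$.

**Three- and Four-Valued Logics.** The logic $\mathbf P$ has values $\mathbf f<\mathbf b<\mathbf t$, of which $\mathbf b$ and $\mathbf t$ are designated. Negation $\neg$ exchanges $\mathbf t$ and $\mathbf f$ and fixes $\mathbf b$. Conjunction $\land$ is the meet, and the constant $\mathrm F$ has value $\mathbf f$. The formula $\varphi\supset\psi$ has the value of $\psi$ if $\varphi$ is satisfied, and $\mathbf t$ otherwise.

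The logic $\mathbf F$ adds an undesignated value $\mathbf n$, which lies between $\mathbf f$ and $\mathbf t$, is incomparable with $\mathbf b$, and is fixed by $\neg$. It has constants for $\mathbf b$ and $\mathbf n$, whose conjunction serves as $\mathrm F$. In both logics, $\lor$ is defined by De Morgan's law. Priest's logic $\mathbf{LP}$ is treated as the $\{\neg,\land\}$-fragment of $\mathbf P$.

The three *paraconsistent settings* of [7] are $\mathbf P$ with $\mathcal I=\{\mathbf b\}$, and $\mathbf F$ with $\mathcal I=\{\mathbf b\}$ or $\mathcal I=\{\mathbf b,\mathbf n\}$.

Both logics are expressive. Take ${\sim}p:=p\supset\mathrm F$, which has only the values $\mathbf t$ and $\mathbf f$. The value of $p$ is determined by which of $p$ and $\neg p$ are satisfied. So there is a formula $\tau$ with value $\mathbf t$ if $p$ has value $v$, and $\mathbf f$ otherwise. Then $(\tau\land q)\lor(\neg\tau\land r)$ defines $\mathrm{if}_v$.

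**The Calculus $\mathsf{ME}$.** An *$\mathcal L$-sequent* is a tuple of theories $\Gamma_v$, one for each $v\in\mathcal V$. It holds under $x$ if $x(\varphi)=v$ for some $v$ and some $\varphi\in\Gamma_v$, and it is *valid* if it holds under all interpretations. An *anti-sequent* is a tuple of the same form. It is *refuted* by $x$ if the corresponding $\mathcal L$-sequent fails under $x$.

The $\mathcal L$-sequent $\Gamma\vdash\Delta$ and the anti-sequent $\Gamma\dashv\Delta$ have $\Gamma$ in the undesignated components and $\Delta$ in the designated ones. Thus $\Gamma\dashv\Delta$ is refuted by exactly those models of $\Gamma$ which satisfy no member of $\Delta$.

The calculus $\mathsf S_{\mathcal L}$ of Zach [16] derives exactly the valid $\mathcal L$-sequents. It has weakening, and its proofs are closed under substitution. The calculus $\mathsf R_{\mathcal L}$ of Bogojeski and Tompits [4] derives exactly the refutable anti-sequents. Its rules have one premiss and replace a formula by immediate subformulas. Decomposing longest formulas first therefore gives every refutable anti-sequent a proof of polynomial size.

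An *ME-sequent* has the form $S=\Sigma;\Gamma\Rightarrow\Delta;\Theta$, where $\Sigma,\Theta$ are finite sets of atoms. We also admit *plain* ME-sequents, in which $\Sigma=\emptyset$ and $\Theta$ is the symbol $\mathcal P$. We use the following terminology.

- The *scope* of $S$ is $\Sigma\cup\Theta$, and $<_S$ abbreviates $<_{\Sigma\cup\Theta}$.
- A *model* of $S$ is a model of $\Gamma$.
- A *counterexample* to $S$ is a model of $\mathbf I\Sigma\cup\Gamma$ which satisfies no member of $\Delta$.
- $S$ is *true* if for every counterexample $x$ there is a model $y<_Sx$.

For $\Sigma=\emptyset$ and any $\Theta$ containing the atoms of $\Gamma\cup\Delta$, truth of $S$ means that $\Gamma$ minimally entails $\Delta$.

The calculus $\mathsf{ME}$ consists of $\mathsf S_{\mathcal L}$, $\mathsf R_{\mathcal L}$, and the rules
$$\frac{\Gamma,\mathbf C\Theta\dashv\mathbf Iq}{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta}\,(m_1)\qquad\frac{\mathbf I\Sigma,\Gamma\vdash\Delta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta}\,(m_2)$$
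$$\frac{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta\qquad\Sigma;\Gamma,\mathbf Cq\Rightarrow\Delta;\Theta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta,q}\,(m_3).$$
It is sound, and complete for sequents of finite scope [7]. We write $\mathsf{ME}^{\mathrm{cut}}$ for its extension by the rule
$$\frac{\Sigma;\Gamma\Rightarrow\Delta,\varphi;\Theta\qquad\Sigma;\Gamma,\varphi\Rightarrow\Delta;\Theta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta}\,(\mathrm{cut}).$$
Cut is sound because every counterexample to its conclusion is a counterexample to one of its premisses. Proofs are sequences of lines, so lines may be reused. The *size* of a proof is its number of symbols.

## 3 Schematic Calculi for General Minimal Entailment

Throughout this section, $\mathcal L$ is expressive. We first define schematic calculi, then bound their number of lines, and finally simulate them in $\mathsf{ME}^{\mathrm{cut}}$.

**Definition 3.1.** There are metavariables for atoms and for sets of atoms, both called *atomic*, and metavariables for formulas and for theories. An *instantiation* $\sigma$ assigns to each metavariable $Z$ a finite set $\sigma(Z)$ of the appropriate kind, viz. a singleton if $Z$ stands for one atom or one formula.

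A *term* is built from metavariables by connectives. It denotes the set of all formulas obtained by replacing each $Z$ throughout by a member of $\sigma(Z)$. A *sequent schema* is an $\mathcal L$-sequent, anti-sequent, or ME-sequent with lists of terms in place of theories and lists of atomic metavariables in place of finite sets of atoms.

A *rule schema* has finitely many sequent schemata as premisses and one as conclusion. It may carry any side condition on the instances of its atomic metavariables. It is *sound* if, in every admitted instance, the conclusion is correct (valid, refutable, or true, according to its kind) whenever the premisses are.

A *schematic calculus* is a finite set of sound rule schemata, together with all refutable anti-sequents as axioms. Its proofs record the instantiations used.

Thus $\mathsf{ME}$ and $\mathsf{ME}^{\mathrm{cut}}$ are contained in schematic calculi. The same holds after adding cut to $\mathsf S_{\mathcal L}$, or adding the preferential rules of [10]. A condition such as "$q$ does not occur in $\Gamma$" is not allowed.

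We call $\mathcal L$-sequents and ME-sequents *positive*. To treat them alike, we give an $\mathcal L$-sequent empty scope and no models, and take as its counterexamples the interpretations under which it fails. It is then true iff it is valid.

**Definition 3.2.** A set $W$ of interpretations is a *witness set* for a positive sequent $S$ if, for every counterexample $x$ to $S$, some $w\in W$ is a model of $S$ with $w<_Sx$. For true $S$, the least cardinality of a witness set is denoted by $\mathrm{wit}(S)$.

We need the following standard fact about definability.

**Lemma 3.1.** *Let $Y$ be a finite set of atoms, and let $h:\mathcal V^Y\to\mathcal V$. Suppose that for each $x\in\mathcal V^Y$ there is a formula $\varphi_x$ over $Y$ with $x(\varphi_x)=h(x)$. Then some formula over $Y$ has value $h(x)$ under every $x$.*

*Proof.* Test the atoms of $Y$ by nested applications of the $\mathrm{if}_v$, and select $\varphi_x$ in case $x$. ∎

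Consider now one inference with a positive conclusion, obtained from a sound schema by an instantiation $\sigma$. Let $S_0$ be its conclusion and $S_1,\dots,S_m$ its positive premisses. Let $X$ be a nonempty finite set containing all atoms used by $\sigma$. An *$X$-interpretation* is an interpretation with value $\mathbf f$ outside $X$.

A *profile* assigns a subset of $\mathcal V$ to each metavariable of the schema. The *$\sigma$-profile* of $x$ is the map $Z\mapsto\{x(\varphi)\mid\varphi\in\sigma(Z)\}$. The set of values of each term can be computed from it. Hence the profile and the schema alone determine whether $x$ is a model of $S_i$, is a counterexample to $S_i$, or refutes an anti-sequent premiss. An arbitrary profile *violates* $S_i$ if this computation classifies it as a counterexample.

Partition $X$ into *blocks*, putting two atoms together if they lie in the same sets $\sigma(Z)$ with $Z$ atomic. The number of blocks is bounded by a constant depending on the schema. An $X$-interpretation is *simple* if it is constant on each block, with at most $|\mathcal V|$ exceptions per block.

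For every $X$-interpretation $x$ there is a simple $x^-$ such that
$$\mathrm{inc}(x^-)\subseteq\mathrm{inc}(x),\ \text{ and $x^-$ and $x$ take the same set of values on each block.}\tag{1}$$
Indeed, in each block, keep one atom for each value that occurs. Give all other atoms of the block one occurring value, chosen outside $\mathcal I$ if possible.

A set $W$ of $X$-interpretations is *saturated* for the inference if it contains all simple interpretations and a refuting interpretation for each anti-sequent premiss.

A profile $\rho$ *fits* an $X$-interpretation $y$ if the following hold:

- On atomic metavariables, $\rho$ coincides with the $\sigma$-profile of $y$.
- For every other $Z$, the set $\rho(Z)$ has at most $|\sigma(Z)|$ members and is nonempty if $\sigma(Z)$ is. Each member is the value under $y$ of some formula over $X$.

The $\sigma$-profile of $y$ always fits $y$. The other fitting profiles will be needed for the simulation.

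**Lemma 3.2.** *Let $W$ be saturated for the inference and a witness set for $S_1,\dots,S_m$. Let $\rho$ fit $y$. Call $S_i$ covered if either $\rho$ does not violate $S_i$, or some $w\in W$ is a model of $S_i$ with $w<_{S_i}y$. If $S_1,\dots,S_m$ are covered, then so is $S_0$. In particular, $W$ is a witness set for $S_0$.*

*Proof.* We construct a second instance of the schema, in which every interpretation behaves like a member of $W$ or like $\rho$, and apply soundness to that instance.

Choose an atom $e\notin X$. For any interpretation $x$, let $\hat x$ be the $X$-interpretation agreeing with $x$ on $X$. Call $x$ *special* if $\hat x=y$ and $x(e)=\mathbf t$. For non-special $x$, put $r(x)=\hat x$ if $\hat x\in W$, and $r(x)=\hat x^-$ otherwise. Then $r(x)\in W$ and $\mathrm{inc}(r(x))\subseteq\mathrm{inc}(x)$.

Assign to $x$ the profile $\rho$ if $x$ is special, and the $\sigma$-profile of $r(x)$ otherwise. The assigned profile depends only on the values of $x$ on $X\cup\{e\}$. Moreover, it fits $\hat x$. For non-special $x$ this follows from (1), since each atomic $\sigma(Z)$ is a union of blocks, and $r(x)$ and $\hat x$ take the same set of values on $X$.

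Define an instantiation $\sigma'$ as follows. On atomic metavariables, and on those with $\sigma(Z)=\emptyset$, it agrees with $\sigma$. For any other $Z$, list the set assigned to $Z$ at $x$, with repetitions, as $h_1(x),\dots,h_{|\sigma(Z)|}(x)$. By Lemma 3.1, each $h_j$ is defined by a formula over $X\cup\{e\}$. Let $\sigma'(Z)$ consist of these formulas.

The $\sigma'$-profile of every $x$ is now its assigned profile. In particular, each $w\in W$ has the same profile under $\sigma'$ as under $\sigma$, since $w(e)=\mathbf f$ and $r(w)=w$. Scopes and the side condition are unaffected. Write $S_i'$ for the new instance of $S_i$.

The new anti-sequent premisses are refuted by the same members of $W$ as before. To see that $S_i'$ is true for $i\ge1$, let $x$ be a counterexample to it.

- If $x$ is not special, then $r(x)$ is a counterexample to $S_i$. So some model $w\in W$ of $S_i$ satisfies $w<_{S_i}r(x)$.
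- If $x$ is special, then $\rho$ violates $S_i$. So some model $w\in W$ of $S_i$ satisfies $w<_{S_i}y$, and $\mathrm{inc}(y)\subseteq\mathrm{inc}(x)$.

In both cases, $w$ is a model of $S_i'$ with $w<_{S_i}x$. By soundness, $S_0'$ is therefore true.

Suppose that $\rho$ violates $S_0$. Let $x_0$ result from $y$ by giving $e$ the value $\mathbf t$. Then $x_0$ is a counterexample to $S_0'$, and $\mathrm{inc}(x_0)=\mathrm{inc}(y)$. Hence $S_0'$ has a model $x<_{S_0}y$. This $x$ cannot be special, as then $\mathrm{inc}(x)\supseteq\mathrm{inc}(y)$. So $r(x)\in W$ is a model of $S_0$ with $r(x)<_{S_0}y$, and $S_0$ is covered.

For the last claim, let $x$ be a counterexample to $S_0$. Apply the first claim to $y=\hat x$ and its own $\sigma$-profile. ∎

Conversely, witnesses can be turned into proofs. Let $X$ contain the atoms of a positive sequent $S$ with scope $\Theta_S$, and let $W$ be a set of $X$-interpretations. Let $\mathcal D(W,S)$ consist of all sets
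$$(\mathrm{inc}(w)\cap\Theta_S)\cup\{q\},$$
where $w\in W$ is a model of $S$ and $q\in(X\cap\Theta_S)\setminus\mathrm{inc}(w)$. An $X$-interpretation $x$ lies $<_S$-above a model of $S$ in $W$ iff $\mathrm{inc}(x)$ includes a member of $\mathcal D(W,S)$.

**Lemma 3.3.** *Let $S=\Sigma;\Gamma\Rightarrow\Delta;\Theta$ have a scope of $n$ atoms. Let $\mathcal D(W,S)=\{D_1,\dots,D_d\}$ and $\chi_j=\bigwedge_{p\in D_j}\mathbf Ip$. Then $S$ is derivable in $\mathsf{ME}^{\mathrm{cut}}$ from*

- *the sequent $\Sigma;\Gamma,{\sim}\chi_1,\dots,{\sim}\chi_d\Rightarrow\Delta;\Theta$, and*
- *sequents having ${\sim}\chi_j$ on the right and $\mathbf Cp$ on the left, for some $j$ and some $p\in D_j$.*

*The derivation has $O((n+1)(d+1))$ ME-sequents, and its size is polynomial in $d$ and the size of $S$.*

*Proof.* Order the $D_j$ by non-increasing cardinality, and put $\Gamma_j=\Gamma\cup\{{\sim}\chi_1,\dots,{\sim}\chi_j\}$. By $d$ cuts, $S$ follows from $\Sigma;\Gamma_d\Rightarrow\Delta;\Theta$ and the sequents $\Sigma;\Gamma_{j-1}\Rightarrow\Delta,{\sim}\chi_j;\Theta$.

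Fix $j$, and let $w$ and $q$ give rise to $D_j$. Apply $(m_3)$ upwards to the atoms of $D_j\cap\Theta$ in turn, always continuing with the left premiss. The right premisses have the second form in the statement. The last left premiss is
$$\Sigma\cup D_j;\Gamma_{j-1}\Rightarrow\Delta,{\sim}\chi_j;\Theta\setminus D_j.$$
It follows by $(m_1)$ from $\Gamma_{j-1},\mathbf C(\Theta\setminus D_j)\dashv\mathbf Iq$. This anti-sequent is refuted by $w$. Indeed, $w$ satisfies ${\sim}\chi_i$ for $i<j$, because $|\mathrm{inc}(w)\cap\Theta_S|<|D_j|\le|D_i|$. ∎

The two lemmas determine the number of nonmonotonic steps up to a polynomial factor.

**Theorem 3.1.** *Let $\mathsf K$ be a schematic calculus over an expressive logic. There is a constant $c$ such that, for every true ME-sequent $S$ in $n$ atoms:*

1. *Every $\mathsf K$-proof of $S$ contains at least $\mathrm{wit}(S)/(n+2)^c$ ME-sequents, even if all valid $\mathcal L$-sequents are granted as axioms.*
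2. *If $S$ has finite scope, it has an $\mathsf{ME}^{\mathrm{cut}}$-proof with $O((n+1)^2(\mathrm{wit}(S)+1))$ ME-sequents.*

*Proof.* For (1), let the proof have $\ell$ ME-sequents, and let $X$ contain all its atoms. For each of the $\ell$ corresponding inferences, put into $W$ the simple interpretations and one refuting interpretation per anti-sequent premiss. Any set is a witness set for a valid $\mathcal L$-sequent. So, by Lemma 3.2 and induction along the proof, $W$ is a witness set for $S$.

It remains one if we reset all atoms not occurring in $S$ to $\mathbf f$. After this, the simple interpretations of an inference with $b$ blocks number at most $\bigl(|\mathcal V|(n|\mathcal V|+1)^{|\mathcal V|}\bigr)^b$. Both $b$ and the number of premisses are bounded in terms of $\mathsf K$. Hence $\mathrm{wit}(S)\le\ell(n+2)^c$ for a suitable $c$.

For (2), apply Lemma 3.3 to a smallest witness set, reset in the same way. Then $d\le n\,\mathrm{wit}(S)$. The open sequents have no counterexamples, so they follow by $(m_2)$. ∎

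To control proof size as well, we must show that the witness property has short proofs. We use a classical Frege system [6] over $\neg$ and $\land$, with Boolean variables $[\varphi:v]$ expressing that $\varphi$ has value $v$. Such a variable counts as long as $\varphi$. A *table derivation* is a Frege derivation from the axioms stating that each formula has exactly one value and that the connectives obey their truth tables.

Let $\mathrm{ce}(S)$ be the Boolean formula which spells out, formula by formula, the definition of a counterexample to $S$. Put
$$\mathrm{cone}(D)=\bigwedge_{p\in D}\bigvee_{v\in\mathcal I}[p:v],\qquad\mathrm{cert}(W,S)=\mathrm{ce}(S)\to\bigvee_{D\in\mathcal D(W,S)}\mathrm{cone}(D).$$

**Lemma 3.4.** *Let $W$ be saturated for an inference as above and a witness set for $S_1,\dots,S_m$. Then $\mathrm{cert}(W,S_0)$ has a table derivation from $\mathrm{cert}(W,S_1),\dots,\mathrm{cert}(W,S_m)$. For a fixed schema, its size is polynomial in $|W|$, $|X|$, and the size of the inference.*

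*Proof.* A *case* consists of the following data:

- a profile $\rho$;
- for each block $B$, a nonempty set $V_B\subseteq\mathcal V$ and an atom $a_{B,v}\in B$ for each $v\in V_B$;
- a set $D_i\in\mathcal D(W,S_i)$ for each $i\geq1$ such that $\rho$ violates $S_i$.

Its *case formula* states that the $\sigma$-profile is $\rho$, that $V_B$ is the set of values taken on $B$, that $a_{B,v}$ has value $v$, and that each $\mathrm{cone}(D_i)$ holds. There are polynomially many cases.

From the statement that the profile is $\rho$, we can derive $\mathrm{ce}(S_i)$ if $\rho$ violates $S_i$, and $\neg\mathrm{ce}(S_i)$ otherwise. This requires evaluating a fixed number of fixed terms at all tuples of instances, which takes polynomial size. Consequently, the disjunction of all case formulas follows from the assumptions by distributing a constant number of disjunctions.

It suffices to derive $\mathrm{cert}(W,S_0)$ from each case formula. This is immediate unless $\rho$ violates $S_0$, so assume that it does. Let $D$ be the union of the chosen sets $D_i$. The case formula has a short refutation in each of these situations:

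- Two of the atoms $a_{B,v}$ coincide.
- A member of $D$ is some $a_{B,v}$ with $v\notin\mathcal I$, or lies in a block with $V_B\cap\mathcal I=\emptyset$.
- For some atomic $Z$, the set $\rho(Z)$ is not the union of the $V_B$ with $B\subseteq\sigma(Z)$.
- Some $\rho(Z)$ has more than $|\sigma(Z)|$ members, or is empty while $\sigma(Z)$ is not.
- Some $\rho(Z)$ contains a value outside the closure of $\bigcup_BV_B$ under the truth functions.

In the last situation, derive for each subformula in turn that its value lies in this closure.

In all other cases, define an $X$-interpretation $y$ as follows. Put $y(a_{B,v})=v$. Give any other atom $p\in B$ a value from $V_B$, chosen inside $\mathcal I$ if $p\in D$, and otherwise outside $\mathcal I$ if possible. Then $\rho$ fits $y$. Since $D\subseteq\mathrm{inc}(y)$, all premisses are covered. By Lemma 3.2, some $D_0\in\mathcal D(W,S_0)$ is included in $\mathrm{inc}(y)$.

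Every atom of $\mathrm{inc}(y)$ is some $a_{B,v}$ with $v\in\mathcal I$, or belongs to $D$, or lies in a block with $V_B\subseteq\mathcal I$. In each event, the case formula directly implies that its value lies in $\mathcal I$. This gives a short derivation of $\mathrm{cone}(D_0)$, and hence of $\mathrm{cert}(W,S_0)$. ∎

**Lemma 3.5.** *Let $S$ be an ME-sequent of finite scope such that $\mathrm{cert}(W,S)$ has a table derivation of size $s$. Then $S$ has an $\mathsf{ME}^{\mathrm{cut}}$-proof of size polynomial in $s$ and the size of $S$.*

*Proof.* Apply Lemma 3.3. For each open sequent $S'$, the formula $\neg\mathrm{ce}(S')$ has a polynomial-size table derivation. For the first open sequent, use $\mathrm{cert}(W,S)$ and evaluate the formulas ${\sim}\chi_j$. For the others, evaluating $\mathbf Cp$ and ${\sim}\chi_j$ suffices. It remains to turn such a derivation into a proof of $S'=\Sigma';\Gamma'\Rightarrow\Delta';\Theta'$.

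Translate $[\varphi:v]$ as $\mathrm{is}_v(\varphi)$, and the Boolean connectives as $\land$ and $\sim$. This increases size only linearly. The table axioms and Frege rules become substitution instances of finitely many valid $\mathcal L$-sequents. Any substitution instance of a fixed valid sequent, with arbitrary side formulas, has an $\mathsf S_{\mathcal L}$-proof of polynomial size: substitute into a fixed proof and weaken.

Whenever $\mathbf I\Sigma',\Gamma'\vdash\Delta',\psi$ is such an instance, $(m_2)$ and cut reduce $S'$ to $\Sigma';\Gamma',\psi\Rightarrow\Delta';\Theta'$. By steps of this kind, add to the left-hand side the translations of the conjuncts of $\mathrm{ce}(S')$, then that of $\mathrm{ce}(S')$ itself, and then those of all lines of the derivation. The left-hand side now contains a formula together with its $\sim$-negation. One more application of $(m_2)$ completes the proof. ∎

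**Theorem 3.2 (Optimality).** *Let $\mathsf K$ be a schematic calculus over an expressive logic. If an ME-sequent of finite scope has a $\mathsf K$-proof of size $s$, then it has an $\mathsf{ME}^{\mathrm{cut}}$-proof of size $s^{O(1)}$, where the exponent depends only on $\mathsf K$ and the logic.*

*Proof.* Let $X$ consist of the atoms of the proof (or of one arbitrary atom, if there are none). Choose $W$ of size $s^{O(1)}$ saturated for all inferences with positive conclusions. By Lemma 3.2, $W$ is a witness set for every positive line. Concatenating the derivations from Lemma 3.4 gives a table derivation of $\mathrm{cert}(W,S)$ of size $s^{O(1)}$ for the end-sequent $S$. Now apply Lemma 3.5. ∎

If the end-sequent is plain, the same proof yields $\emptyset;\Gamma\Rightarrow\Delta;X$, which expresses the same entailment.

## 4 Bounds for Three- and Four-Valued Paraconsistent Logics

The results of this section hold in each of the three paraconsistent settings. All hard sequents are written with $\neg$ and $\land$ only, so they belong to the language of $\mathbf{LP}$. By the *anti-sequents of a proof* we mean the distinct premisses of its applications of $(m_1)$.

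We begin with the upper bound, whose proof uses Lubell's method of averaging over orderings [11].

**Theorem 4.1.** *Every true sequent $\emptyset;\Gamma\Rightarrow\Delta;\Theta$ with $|\Theta|=n$ has an $\mathsf{ME}$-proof with fewer than $2^{n+1}$ ME-sequents and at most $\binom n{\lfloor n/2\rfloor}$ anti-sequents.*

*Proof.* Let $\mathcal U$ be the family of all $A\subseteq\Theta$ such that $\mathrm{inc}(y)\cap\Theta\subsetneq A$ for some model $y$ of $\Gamma$. It is closed under supersets within $\Theta$, and $\emptyset\notin\mathcal U$.

Fix an ordering of $\Theta$ and apply $(m_3)$ upwards in this order. This produces sequents
$$A;\Gamma,\mathbf CB\Rightarrow\Delta;\Theta\setminus(A\cup B).$$
Stop as soon as $A\in\mathcal U$. Then $(m_1)$ applies, with a model $y$ as above and any $q\in A\setminus\mathrm{inc}(y)$. If instead we reach $A\cup B=\Theta$ with $A\notin\mathcal U$, then all models of $\mathbf IA\cup\Gamma\cup\mathbf CB$ are $<_\Theta$-minimal models of $\Gamma$, and $(m_2)$ applies. The resulting tree has depth at most $n$.

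The applications of $(m_1)$ correspond to the sets $A\in\mathcal U$ which leave $\mathcal U$ when their last element is removed. Let $u_j$ be the number of $j$-element sets in $\mathcal U$, and put $\mu_j=u_j/\binom nj$. There are $ju_j$ pairs $(A,p)$ with $p\in A\in\mathcal U$ and $|A|=j$. Exactly $(n-j+1)u_{j-1}$ of them satisfy $A\setminus\{p\}\in\mathcal U$.

For a uniformly random ordering, the expected number of applications of $(m_1)$ is therefore
$$\sum_{j=1}^n\Bigl(u_j-\frac{n-j+1}{j}\,u_{j-1}\Bigr)=\sum_{j=1}^n\binom nj(\mu_j-\mu_{j-1})\le\binom n{\lfloor n/2\rfloor}.$$
The inequality holds because the differences $\mu_j-\mu_{j-1}$ are nonnegative and sum to at most $1$. Some ordering does at least as well as the average. ∎

We turn to the hard sequents. The formula $!p:=p\land\neg p$ is satisfied iff $p$ has value $\mathbf b$, and $\land$ and $\lor$ behave classically with respect to satisfaction. By Valiant [15], threshold functions have monotone formulas of polynomial size. So for $Q=\{p_1,\dots,p_n\}$ and $1\le j\le n$, there is a polynomial-size formula $\theta_j$, built from the $!p_i$, which is satisfied iff at least $j$ atoms of $Q$ have value $\mathbf b$.

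For $n\ge3$, put $k=\lceil n/2\rceil$ and $\omega=p_1\land\dots\land p_n$, and define
$$H_n\;=\;\emptyset;\ \theta_{k-1},\ \theta_k\lor\omega\ \Rightarrow\ \omega;\ Q.$$

For $A\subseteq Q$, let $x_A^v$ have value $\mathbf b$ on $A$, value $v$ on $Q\setminus A$, and value $\mathbf f$ elsewhere. Two facts are immediate:

- **(H1)** The models of $H_n$ with fewer than $k$ values $\mathbf b$ on $Q$ are exactly the interpretations agreeing on $Q$ with some $x_A^{\mathbf t}$, where $|A|=k-1$.
- **(H2)** For every $k$-element set $T\subseteq Q$, the interpretation $x_T^{\mathbf f}$ is a counterexample to $H_n$.

Every counterexample satisfies $\theta_k$ and so lies above some $x_A^{\mathbf t}$. Hence $H_n$ is true.

**Theorem 4.2.** *In every schematic calculus, every proof of $H_n$, or of its plain version, contains at least $2^n/n^{O(1)}$ ME-sequents. This holds even if all valid $\mathcal L$-sequents are granted as axioms.*

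*Proof.* By (H1), a model below $x_T^{\mathbf f}$ agrees on $Q$ with $x_A^{\mathbf t}$ for a $(k-1)$-element set $A\subset T$. Each such $A$ is contained in $n-k+1$ sets $T$. By (H2), the witness number is at least $\binom nk/(n-k+1)\ge2^n/(n+1)^2$. Apply Theorem 3.1. ∎

For an exact bound, we fix a list of additional rules, which need not be schematic.

**Definition 4.1.** The calculus $\mathsf{ME}^*$ extends $\mathsf{ME}$ by the following.

- **(R1)** All inferences between ME-sequents of equal scope such that every model of a premiss is a model of the conclusion, and every counterexample to the conclusion is a counterexample to some premiss.
- **(R2)** Cautious monotony: from $\emptyset;\Gamma\Rightarrow\varphi;\Sigma\cup\Theta$ and $\Sigma;\Gamma\Rightarrow\Delta;\Theta$, infer $\Sigma;\Gamma,\varphi\Rightarrow\Delta;\Theta$.
- **(R3)** As axioms, all ME-sequents $S$ such that every counterexample $x$ has a model $y<_Sx$ which agrees with $x$ outside $\mathrm{inc}(x)$.

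All three are sound. For (R2), note that below or equal to any model of $\Gamma$ there is a minimal one, which satisfies $\varphi$.

The class (R1) contains cut and the preferential rules other than cautious monotony. It also contains the conclusions of $(m_2)$, as inferences without premisses. The class (R3) generalises Olivetti's axiom, which derives $\neg p$ if $p$ does not occur positively in the premisses. In two-valued logic, rules of these three kinds already give the complete calculus $\mathsf{MLK}$ [13], with no anti-sequents at all. With a third truth value, they do not reduce the worst-case number of anti-sequents.

**Theorem 4.3.** *Every $\mathsf{ME}^*$-proof of $H_n$ has at least $\binom n{\lfloor n/2\rfloor}$ anti-sequents.*

*Proof.* Fix a $k$-element set $T\subseteq Q$, and let $x=x_T^{\mathbf f}$. Call an ME-sequent $S$ *critical* if

- its scope is finite and includes $T$,
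- $x$ is a counterexample to $S$, and
- every model $y<_Sx$ of $S$ agrees on $Q$ with $x_A^{\mathbf t}$ for some $(k-1)$-element set $A\subset T$.

By (H1) and (H2), $H_n$ is critical. We show that a critical line $S$ which is not obtained by $(m_1)$ has a critical premiss.

For (R1), take a premiss to which $x$ is a counterexample. In particular, $S$ is not obtained by $(m_2)$. Nor is $S$ an axiom (R3), since $x$ has value $\mathbf f$ on the nonempty set $Q\setminus T$, where all smaller models have value $\mathbf t$.

For $(m_3)$ with atom $q$, take the left premiss if $q\in T$, and the right one otherwise. In both cases, $x$ is a counterexample to that premiss, and its models below $x$ are models of $S$ below $x$.

For (R2), take the second premiss. Let $y<_Sx$ be a model of $\Gamma$. Choose a $<_S$-minimal model $y'$ of $\Gamma$ with $y'=y$ or $y'<_Sy$. The first premiss is true, so $y'$ satisfies $\varphi$ and is a model of $S$. Hence $\mathrm{inc}(y')$ contains $k-1$ atoms of $T$, which excludes $y'<_Sy<_Sx$. Thus $y=y'$ has the required form.

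Following critical premisses, we reach a critical sequent $S=q,\Sigma;\Gamma\Rightarrow\Delta;\Theta$ inferred from $\Gamma,\mathbf C\Theta\dashv\mathbf Iq$. Since $x$ is a counterexample, $\Sigma\cup\{q\}\subseteq T$. Every $y$ refuting the anti-sequent is thus a model of $S$ with $y<_Sx$ and $q\notin\mathrm{inc}(y)$. By criticality,
$$T=\{p\in Q\mid y(p)=\mathbf b\}\cup\{q\}.$$
So the anti-sequent determines $T$, and there are $\binom nk=\binom n{\lfloor n/2\rfloor}$ choices of $T$. ∎

Although cut does not help in this worst case, it cannot be omitted from Theorem 3.2.

**Theorem 4.4.** *Let $\Theta_m=\{p_1,q_1,\dots,p_m,q_m,r,s\}$. The sequents*
$$\emptyset;\ \bigvee_{i\le m}(!p_i\land{!q_i}),\ r,\ \neg r\lor s\ \Rightarrow\ s;\ \Theta_m$$
*have $\mathsf{ME}^{\mathrm{cut}}$-proofs of polynomial size, but all their $\mathsf{ME}$-proofs have at least $2^m$ lines.*

*Proof.* Let $w_i$ have value $\mathbf b$ on $p_i,q_i$ and value $\mathbf t$ on the rest of $\Theta_m$. Each $w_i$ is a model. In a counterexample, $r$ has value $\mathbf b$, and so do $p_i$ and $q_i$ for some $i$. This is a polynomial-size table derivation of the formula $\mathrm{cert}$ for $W=\{w_1,\dots,w_m\}$. Lemma 3.5 gives the upper bound.

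Now consider an $\mathsf{ME}$-proof, and write $\Gamma$ for the given theory. Let $Y$ consist of $r$ and exactly one atom from each pair $p_i,q_i$. Walk upwards, choosing the left premiss of $(m_3)$ iff its atom lies in $Y$. The walk ends at a sequent $A;\Gamma,\mathbf CB\Rightarrow s;\Theta'$ with $A\subseteq Y$, $B\cap Y=\emptyset$, and $A\cup B\cup\Theta'=\Theta_m$.

This sequent is not obtained by $(m_1)$, since no model $y$ of $\Gamma$ has $\mathrm{inc}(y)\cap\Theta_m\subseteq Y$. So it is obtained by $(m_2)$ and has no counterexample. If two different sets $Y,Y'$ led to the same sequent, the interpretation with value $\mathbf b$ on $Y\cup Y'$ and $\mathbf f$ elsewhere would be a counterexample. Hence the $2^m$ walks end at different lines. ∎

Our last example gives a lower bound that is exponential in the length of the sequent. It also marks the limit of Theorem 3.2.

**Example 4.1.** Consider the true sequent
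$$G_m\;=\;\emptyset;\ !p_1\lor{!q_1},\ \dots,\ !p_m\lor{!q_m},\ r,\ \neg r\lor s\ \Rightarrow\ s;\ \Theta_m.$$
For each set $Y$ as in the last proof, the interpretation with value $\mathbf b$ on $Y$ and $\mathbf f$ elsewhere is a counterexample. Every model $y$ below it has $\mathrm{inc}(y)\cap\Theta_m=Y\setminus\{r\}$. Thus $\mathrm{wit}(G_m)\ge2^m$, and every schematic calculus needs $2^m/m^{O(1)}$ lines.

On the other hand, consider the rule which infers $\Sigma;\Gamma,\Gamma'\Rightarrow\Delta;\Theta,\Theta'$ from $\Sigma;\Gamma\Rightarrow\Delta;\Theta$, provided that no atom of $\Gamma'$ or $\Theta'$ occurs in the premiss. It is sound, because a counterexample can be lowered on the atoms of the premiss and left unchanged elsewhere. It derives $G_m$ in one step from the fixed sequent $\emptyset;r,\neg r\lor s\Rightarrow s;r,s$. So no schematic calculus polynomially simulates $\mathsf{ME}$ extended by this rule.

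## 5 Conclusion

We have shown that the calculi of Geibinger and Tompits are one rule away from being polynomially optimal among schematic calculi, and that all schematic calculi share their exponential worst case. Any further superpolynomial improvement in these sequent formats has to come from outside Definition 3.1, for instance from rules that inspect where atoms occur in formulas.

In Section 3, the assumption $\mathbf t\notin\mathcal I$ was needed only for plain sequents. Without them, Theorems 3.1 and 3.2 also hold for classical logic with $\mathcal I=\{\mathbf t\}$, that is, for circumscription without fixed atoms.

We have not proved lower bounds for arbitrary rules with occurrence conditions, nor for two-valued $\mathsf{MLK}$. It would be interesting to know whether the calculus obtained by adding the rule of Example 4.1 to $\mathsf{ME}^{\mathrm{cut}}$ and cautious monotony still has provably hard sequents.
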